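\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nat}{\mathbf{N}}
\newcommand{\fs}[1]{\mathsf{#1}}
\newcommand{\ovf}{\mathsf{overflow}}
\newcommand{\dop}{\mathrm{do}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\tr}{\mathrm{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Data-Oblivious Stream Productivity and Primitive Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stream specification is data-obliviously productive if it keeps producing
elements however its data is exchanged during rewriting. This property is known
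to be decidable if the rules for stream functions contain no nesting. We
determine its power for first-order specifications with arbitrary nesting, under
the usual restriction that data functions have no stream arguments. Over finite
data, data-obliviously productive specifications define exactly the primitive
recursive streams and stream functions. We also characterize all data-oblivious
production functions, and show that data-oblivious productivity is
$\Pi^0_1$-complete. In contrast, every computable stream over a finite alphabet
has a specification with finitely many data elements that satisfies the
outermost termination criterion of Zantema and Raffelsieper.
\end{abstract}

\section{Introduction}

A stream is an infinite sequence $\alpha(1):\alpha(2):\cdots$ of data elements,
and a stream specification describes streams and functions on them by rewrite
rules. For instance, the rules
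\[
\fs{even}(x:y:\sigma) \to y:\fs{even}(\sigma), \qquad
\fs{pow}(\sigma) \to \fs{pow}'(\fs{even}(\sigma)), \qquad
\fs{pow}'(x:\sigma) \to x:\fs{pow}(x:\sigma)
\]
define a function $\fs{pow}$ selecting the elements at positions $2,4,8,\ldots$
A specification should be \emph{productive}~\cite{S89}: rewriting has to deliver
any number of elements. In the example this is a matter of counting. From
$k\geq1$ elements of the argument one obtains $\lfloor\log_2 k\rfloor$ elements
of the result, whatever these elements are.

Endrullis, Grabmayer and Hendriks~\cite{EGH08} made precise what counting can
prove. They call a specification \emph{data-obliviously productive} if it stays
productive when an opponent may exchange all data before every step. For
\emph{flat} specifications, in which the rules for stream functions do not nest
stream symbols, they showed that this property is decidable, and that the
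functions relating consumption to production are exactly the periodically
increasing ones. For a restricted form of nesting they gave a sufficient
criterion. The function $\fs{pow}$ is outside both classes.

Zantema and Raffelsieper~\cite{ZR09} gave a criterion that does look at the data:
add the rule $x:\sigma\to\ovf$ and prove (balanced) outermost termination. Their
first example beyond counting deletes the zeros from a stream of ones. This
\emph{specification} is not data-obliviously productive, but the \emph{stream}
$1:1:1:\cdots$ has another specification that is. Two questions remain. Are there
streams for which looking at the data is unavoidable, however the specification
is written? And can counting be automated completely in the presence of nesting,
so that termination tools are needed only when the data matters?

Our main result answers both questions for the first-order formats of
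\cite{EGH08,ZR09}, with no restriction on nesting.
\begin{itemize}
\item Over finite data, data-obliviously productive specifications define
exactly the primitive recursive streams and stream functions.
\item An unbounded monotone function from $\nat$ to $\nat$ is the
data-oblivious production function of a unary symbol if and only if both it and
its inverse are primitive recursive. This extends to a description of all
production functions, of any arity.
\item Data-oblivious productivity is $\Pi^0_1$-complete. Hardness holds for a
single data element, where it is ordinary productivity. So no sound algorithmic
criterion for productivity accepts all data-obliviously productive
specifications.
\end{itemize}
We also show that the criterion of \cite{ZR09} reaches every computable stream
over a finite alphabet, using finitely many auxiliary data elements. Hence, over
finite data, the gap between the two approaches is exactly the gap between
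primitive recursion and computability.

The intuition for the upper bounds is as follows. If the data is ignored, a
request to a symbol is just a number: how many elements are wanted. A larger
request is never easier to meet. So a symbol that is asked for $n$ elements may
ask itself only for fewer than $n$ elements, and this forces primitive recursion.

The same monotonicity is the obstacle for the lower bounds. We have to compute
with a single number, all operations on it are monotone, and the only way to
combine alternatives is to take their maximum. We first show that an arbitrary
primitive recursive test can still change this number by one. Then we assemble
such unit moves into arbitrary monotone functions.

The closest earlier results on undecidability and expressiveness use the
additional symbol $\fs{head}$, which maps streams to data. With it, productivity
is $\Pi^0_2$-complete even for one data element~\cite{EGH09}, and all computable
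polymorphic stream functions are definable~\cite{SB12}. There an element may
depend on later elements of the same stream. The formats of \cite{EGH08,ZR09}
exclude $\fs{head}$, and our upper bounds show that neither of these results
survives. Further reductions of productivity to termination are given in
\cite{ZR10,EH11}.

We borrow two ideas from the theory of pushdown vector addition systems.
Lemma~\ref{lem:tree} is a variant for trees of the bounds on bad nested words of
Leroux, Praveen and Sutre~\cite{LPS14}. Lemma~\ref{lem:sim} uses the idea of
Schmitz and Zetzsche~\cite{SZ19} to check a lossy computation by undoing it.
Functions computed weakly by such systems are studied in \cite{LPSS19}. The coding
of machines by prime exponents is due to Minsky and Conway~\cite{M67,C87}, and its
translation into an interleaving of subsequences follows \cite{EGH09}.

\section{The Main Result}

Terms have one of two sorts, stream and data, and all signatures and rule sets
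are finite. Data symbols have only data arguments. They come with a terminating
orthogonal TRS $R_d$, whose ground normal forms make up the non-empty set $D$ of
\emph{data elements}. Besides the constructor `$:$' there are \emph{stream
symbols} $f$, which take data arguments and $m\geq0$ stream arguments. We write
$x,y,z$ for data variables, $\sigma,\tau$ for stream variables, $u$ for data terms
and $t$ for stream terms. A term $u_1:\cdots:u_n:t$ is said to \emph{start with
$n$ elements}.

\begin{definition}
A \emph{stream specification} consists of $R_d$ and a set $R_s$ of rules
\[ \rho:\quad f(\vec u,t_1,\ldots,t_m)\to r_\rho, \qquad\mbox{where }
t_i=u_{i,1}:\cdots:u_{i,d^\rho_i}:\sigma_i \mbox{ and } d^\rho_i\geq 0 . \]
We require that $R_s\cup R_d$ is orthogonal, that every stream symbol has a rule,
and that a term with root $f$ is a redex whenever its data arguments are in $D$
and, for each $i$, its $i$-th stream argument starts with $\max_\rho d_i^\rho$
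elements of $D$. Here $\rho$ ranges over the rules for $f$.

A specification is \emph{basic} if $R_d=\emptyset$ and every $t_i$ has the shape
$\sigma$ or $x:\sigma$. It is \emph{blind} if every stream symbol has one rule,
and all data terms in its left-hand side are variables.
\end{definition}

This covers the formats of \cite{EGH08} and \cite{ZR09}. All specifications
constructed in our proofs are basic, and thus fit both formats.

The following notions are from \cite{EGH08}. An \emph{opponent} is a function $G$
that replaces the maximal data subterms of a stream term by elements of $D$, where
$G(t)$ does not depend on the data in $t$. We write $t\to_G t'$ if $G(t)\to t'$.
The \emph{data-oblivious production} of $t$ is
\[ \dop(t)=\inf_G\ \sup\{\,n \mid t\to_G^* t' \mbox{ for some $t'$ starting with
$n$ elements}\,\}\ \in\nat\cup\{\infty\}. \]
The \emph{production function} of $f$ is
$\pi_f(k_1,\ldots,k_m)=\dop(f(\vec u,t_1,\ldots,t_m))$, where $t_i$ consists of
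$k_i$ elements followed by a variable. A ground term $t$ is \emph{data-obliviously
productive} if $\dop(t)=\infty$, and a symbol $f$ is so if
$\sup_k\pi_f(k,\ldots,k)=\infty$. In a blind specification the data has no
influence on which stream rules apply, so these notions coincide with ordinary
production and productivity.

Rather than with opponents we will work with the number of elements that a term
requests from its subterms.

\begin{definition}
\emph{Passing the demand $n$ to a term $t$} is the following recursive procedure,
which need not terminate. If $n=0$, nothing happens. Otherwise:
\begin{itemize}
\item if $t$ is a variable, then $n$ is recorded for it;
\item if $t=u:t'$, then $n-1$ is passed to $t'$;
\item if $t=f(\vec u,t_1,\ldots,t_m)$, then the \emph{call} $(f,n)$ is performed.
It returns numbers $\delta_{f,1}(n),\ldots,\delta_{f,m}(n)$, and then
$\delta_{f,i}(n)$ is passed to $t_i$ for every $i$.
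\end{itemize}
For a variable $\sigma$ of $t$ we write $v_{t,n}(\sigma)$ for the largest number
recorded for it; in the absence of a record this is $0$. The call $(f,n)$ passes
$n$ to the right-hand side of every rule $\rho$ for $f$, and returns
\[ \delta_{f,i}(n)=\max_\rho\,\bigl(d_i^\rho+v_{r_\rho,n}(\sigma_i)\bigr). \]
The number of calls performed during a terminating call $(f,n)$, itself included,
is $\size(f,n)$. By convention $(f,0)$ terminates and $\delta_{f,i}(0)=0$.
\end{definition}

The procedure ignores all data. It is \emph{monotone}: if it terminates for a
demand $n$, then it terminates for every smaller demand, with results that are not
larger and with at most as many calls. This follows by induction on the length of
the computation. We write $t\models n$ if passing $n$ to $t$ terminates and
$v_{t,n}(\sigma)=0$ for all $\sigma$.

\begin{proposition}\label{prop:demand}
We have $\dop(t)\geq n$ if and only if $t\models n$. In that case, however the
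data is replaced by elements of $D$ before each step, $t$ can be rewritten to a
term starting with $n$ elements in at most as many $R_s$-steps as there are calls
in passing $n$ to $t$.
\end{proposition}

\begin{proof}
For the ``if'' direction and the bound we prove a more general claim. If passing
$n$ to $t$ terminates, and $\varsigma$ is a substitution such that every
$\sigma\varsigma$ starts with $v_{t,n}(\sigma)$ elements, then $t\varsigma$ can be
rewritten as stated. We use induction on the length of the computation. The cases
$n=0$, $t=\sigma$ and $t=u:t'$ are immediate. If $t=f(\vec u,t_1,\ldots,t_m)$, the
induction hypothesis lets us rewrite every $t_i\varsigma$ to a term starting with
$\delta_{f,i}(n)\geq\max_\rho d_i^\rho$ elements. After any exchange of data the
whole term is now a redex. Its contractum is some $r_\rho\varsigma'$, where
$\sigma_i\varsigma'$ starts with $\delta_{f,i}(n)-d_i^\rho\geq
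v_{r_\rho,n}(\sigma_i)$ elements. So the induction hypothesis applies to $r_\rho$.
The root step is accounted for by the call $(f,n)$.

For the ``only if'' direction, observe that by monotonicity
\begin{equation}\label{eq:subst}
r\varsigma\models n \iff \mbox{passing $n$ to $r$ terminates and }
\sigma\varsigma\models v_{r,n}(\sigma)\mbox{ for all }\sigma .
\end{equation}
We choose a rule $\rho$ for every term $t'=f(\vec u,t_1,\ldots,t_m)$. If
$t'\models l$ for all $l$, any rule for $f$ will do. Otherwise let $l$ be least
with $t'\not\models l$. Then there is a rule $\rho$ for which passing $l$ to
$r_\rho$ does not terminate, or for which $t_i\not\models
d_i^\rho+v_{r_\rho,l}(\sigma_i)$ for some $i$. We choose such a rule,
independently of the data. If $t'$ is a $\rho$-redex with contractum $t''$, then
$t''\not\models l$ by \eqref{eq:subst}. So in both cases $t''\models k$ implies
$t'\models k$, for all $k$. This implication is preserved by contexts, since the
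demand passed to a position does not depend on the subterm at that position.

The opponent $G$ enforces these choices. For every occurrence of a stream symbol
it sets the data arguments, and those leading elements of the stream arguments
that are present, according to an instance over $D$ of the chosen left-hand side.
By orthogonality the instantiated data patterns are in $D$. Different occurrences
use different data positions. If the resulting subterm is a $\rho'$-redex, then by
lengthening the arguments that are too short for $\rho$ we obtain a redex of both
rules, so $\rho'=\rho$.

Hence, if $t\not\models n$, then $t'\not\models n$ for every $\to_G$-reduct $t'$
of $t$. Such a term does not start with $n$ elements, so $\dop(t)<n$.
\end{proof}

In particular,
\begin{equation}\label{eq:pi}
\pi_f(k_1,\ldots,k_m)\geq n \iff (f,n)\mbox{ terminates and }
\delta_{f,i}(n)\leq k_i\mbox{ for all }i,
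\end{equation}
and $f$ is data-obliviously productive if and only if all calls $(f,n)$ terminate.

Let $A$ be a finite non-empty alphabet, and write $\alpha[k]$ for the first $k$
elements of a stream $\alpha$. A function $\Phi:(A^\omega)^m\to A^\omega$ is
\emph{primitive recursive} if
\[ \Phi(\vec\alpha)(n)=\varphi(n,\alpha_1[\nu(n)],\ldots,\alpha_m[\nu(n)]) \]
for primitive recursive $\varphi$ and $\nu$. A symbol $f$ of a specification with
$A\subseteq D$ \emph{defines} $\Phi$ if for all $\vec\alpha$ and $n$ there are $k$
and $t$ with $f(\alpha_1[k]:\sigma_1,\ldots,\alpha_m[k]:\sigma_m)\to^*
\Phi(\vec\alpha)[n]:t$. Streams are the case $m=0$.

A monotone function $\pi:\nat\to\nat\cup\{\infty\}$ is \emph{admissible} if it is
eventually constant, possibly with value $\infty$, or if it is finite and
unbounded and both $\pi$ and its \emph{inverse} $\pi^-(n)=\min\{k\mid\pi(k)\geq
n\}$ are primitive recursive. Now we can state the main theorem.

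\begin{theorem}\label{thm:main}\mbox{}
\begin{enumerate}
\item A function $\Phi:(A^\omega)^m\to A^\omega$ is defined by a data-obliviously
productive symbol of a stream specification with finite $D$ if and only if $\Phi$
is primitive recursive. The specification can be chosen basic with $D=A$, and for
$m=0$ also blind.
\item For $m\geq1$, the production functions of symbols with $m$ stream arguments
are exactly the functions $\min(\pi_1(k_1),\ldots,\pi_m(k_m))$ with
$\pi_1,\ldots,\pi_m$ admissible.
\item Given a stream specification, $t$ and $n$, it is decidable whether
$\dop(t)\geq n$, but even for $n=1$ not primitive recursively. Data-oblivious
productivity of a given ground term is $\Pi^0_1$-complete, and so is
data-oblivious productivity of all ground terms.
\end{enumerate}
All functions in (2) and the lower bounds in (3) are obtained with blind basic
specifications having one data element.
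\end{theorem}

Parts (2) and (3) allow infinite $D$. Part (1) does not, since then the work can
be moved into $R_d$: the rule $\fs{from}(x)\to\fs{g}(x):\fs{from}(\fs{s}(x))$ is
data-obliviously productive for every data function $\fs{g}$.

\section{Soundness}\label{sec:sound}

By soundness we mean the upper bounds of Theorem~\ref{thm:main}. They rest on one
combinatorial lemma, which we apply twice: forwards to bound demands, and
backwards to bound production.

Fix a number $L\geq1$ and a set of $\kappa$ colours. A \emph{descending tree} is a
finite ordered tree in which every node carries a colour and a positive number,
such that
\begin{itemize}
\item[(a)] every node has at most $L$ children;
\item[(b)] the number of a node is larger than the numbers of its proper
descendants of the same colour;
\item[(c)] the number of a child exceeds that of its parent by at most $L(1+s)$,
where $s$ is the total size of the subtrees at its earlier siblings.
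\end{itemize}

\begin{lemma}\label{lem:tree}
There is a primitive recursive function $b$, effectively given by $L$ and
$\kappa$, such that every descending tree with root number $n$ has at most $b(n)$
nodes.
\end{lemma}

\begin{proof}
Define $b_0(z)=z$, $g_k(y)=y+b_k((L+1)y)$ and $b_{k+1}(z)=g_k^{Lz}(z)$, where the
exponent denotes iteration. We prove the following by induction on $k$. Let $X$ be
a set of $k$ colours. If a descending tree has root number at most $z$, and all of
its subtrees with root colour outside $X$, possibly including the tree itself,
have size at most $z$, then it has size at most $b_k(z)$. The lemma follows with
$b=b_\kappa$.

The claim is trivial if the root colour is outside $X$, which covers $k=0$. So let
$X$ have $k+1$ colours, among them the root colour $f$. We show by induction on
$n=1,\ldots,z$ that every subtree with root colour $f$ and root number at most $n$
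has size at most $g_k^{Ln}(z)$.

Consider such a subtree and put $y=g_k^{L(n-1)}(z)\geq z$. By (b) and the inner
induction hypothesis, its proper subtrees with root colour outside
$X\setminus\{f\}$ have size at most $y$. Let $s_i$ be one plus the total size of
the subtrees at its first $i$ children. Then $s_0\leq y$. If $s_i\leq g_k^i(y)$,
then by (c) the next child has a number at most $z+Ls_i\leq(L+1)g_k^i(y)$. By the
outer induction hypothesis its subtree has size at most $b_k((L+1)g_k^i(y))$, so
$s_{i+1}\leq g_k^{i+1}(y)$. By (a) the whole size is at most $g_k^L(y)$, as
required.
\end{proof}

For the rest of this section $L$ is the number of symbol occurrences in $R_s$.

\begin{lemma}\label{lem:forward}
For every stream specification there is an effectively given primitive recursive
function $b$ such that every terminating call $(f,n)$ with $n\geq1$ satisfies
$\size(f,n)\leq b(n)$ and $\delta_{f,i}(n)\leq n+L\cdot\size(f,n)$.
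\end{lemma}

\begin{proof}
We prove the second inequality by induction on the size. By the induction
hypothesis, the demand passed to a position in a right-hand side is at most
$n+Ls$, where $s$ is the total size of the calls performed for the symbols above
that position. Hence $\delta_{f,i}(n)\leq L+n+L(\size(f,n)-1)$.

The calls performed during $(f,n)$ form a tree, with symbols as colours and with
children in order of execution. It satisfies (a), and we have just shown (c). If a
call $(g,l)$ has a proper descendant $(g,l')$, then $\size(g,l')<\size(g,l)$, so
$l'<l$ by monotonicity. This is (b), and Lemma~\ref{lem:tree} applies.
\end{proof}

So if all calls $(f,n)$ terminate, then they run in primitive recursive time, and
every $\delta_{f,i}$ is primitive recursive. The next lemma shows that demands
cannot grow too slowly either.

\begin{lemma}\label{lem:backward}
If all calls $(f,n)$ terminate and $\delta_{f,i}$ is unbounded, then
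$k\mapsto\min\{n\mid\delta_{f,i}(n)\geq k\}$ is primitive recursive.
\end{lemma}

\begin{proof}
This time the colours are the pairs $X=(g,j)$ of a symbol and one of its stream
arguments. For $k\geq1$, call $(X,k)$ \emph{attainable} if some call $(g,n)$
terminates with $\delta_X(n)\geq k$. Let $\mu_X(k)\geq1$ be the least such $n$,
and let the \emph{weight} of $(X,k)$ be $\size(g,\mu_X(k))$. For fixed $X$ the
weight is monotone in $k$.

By induction on the weight we build for every attainable $(X,k)$ a tree with root
$(X,k)$ that satisfies (a) and (c), in which weights decrease strictly from parent
to child, and whose size $s$ satisfies
\begin{equation}\label{eq:mu} \mu_X(k)\leq k+Ls. \end{equation}
The decrease of weights implies (b). So Lemma~\ref{lem:tree} bounds $\mu_{(f,i)}$
by a primitive recursive function, and the lemma follows by bounded minimization.

Let $n=\mu_X(k)$, and take a rule $\rho$ for $g$ with
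$d_j^\rho+v_{r_\rho,n}(\sigma_j)\geq k$. If $d_j^\rho\geq k$, then $n=1$ and a
single node suffices. Otherwise some occurrence of $\sigma_j$ in $r_\rho$ receives
a demand of at least $k-d_j^\rho\geq1$. The path to this occurrence is a sequence
$Y_1,\ldots,Y_\ell$ with $\ell\leq L$, in which every $Y_h$ is a colour or the
symbol `$:$'. For the latter we put $\delta_{:}(l)=\max(l-1,0)$ and
$\mu_{:}(l)=l+1$. The demands along the path are $n_0=n$ and
$n_h=\delta_{Y_h}(n_{h-1})$. Going backwards, define
\[ k_\ell=k-d_j^\rho, \qquad k_{h-1}=\mu_{Y_h}(k_h). \]
By downward induction these numbers are defined and satisfy $1\leq k_h\leq n_h$.
As $k_0\leq n$, the call $(g,k_0)$ terminates. Its demands along the path are at
least $k_0,\ldots,k_\ell$. Hence $\delta_X(k_0)\geq k$, and so $k_0=n$.

As children of $(X,k)$ we take the pairs $(Y_h,k_h)$ for which $Y_h$ is a colour,
in order of decreasing $h$. If $g'$ is the symbol of $Y_h$, this child has weight
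$\size(g',k_{h-1})\leq\size(g',n_{h-1})<\size(g,n)$, so it has a tree by the
induction hypothesis. From $k_h$ to $k_{h-1}$ the number grows by one if $Y_h$ is
`$:$', which happens at most $L$ times. Otherwise it grows by at most $L$ times
the size of the tree of the child, by \eqref{eq:mu}. Since $k_\ell\leq k$, this
gives both (c) and \eqref{eq:mu} for $(X,k)$.
\end{proof}

\begin{proof}[Proof of Soundness of Theorem~\ref{thm:main}]
(1) Let $f$ be data-obliviously productive and define $\Phi$. Take $b$ from
Lemma~\ref{lem:forward} and put $k=n+Lb(n)$. By Proposition~\ref{prop:demand}, the
term $f(\alpha_1[k]:\sigma_1,\ldots,\alpha_m[k]:\sigma_m)$ rewrites to a term
starting with $n$ elements in at most $b(n)$ steps of $R_s$, where the data is
normalized after each step. By confluence these elements are
$\Phi(\vec\alpha)[n]$. As $D$ is finite, the data functions are finite tables. So
searching all reductions of this length is primitive recursive.

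(2) By \eqref{eq:pi} and monotonicity, $\pi_f$ is the minimum of the functions
\[ \pi_i(k_i)=\sup\{n\mid (f,n)\mbox{ terminates and }\delta_{f,i}(n)\leq k_i\}.\]
If some call $(f,n)$ does not terminate, then $\pi_i$ is bounded. If all of them
terminate and $\delta_{f,i}$ is bounded, then $\pi_i$ is eventually $\infty$. In
both cases $\pi_i$ is eventually constant. In the remaining case $\pi_i$ is finite
and unbounded, with $\pi_i^-=\delta_{f,i}$ and
$\pi_i(k)=\min\{n\mid\delta_{f,i}(n)\geq k+1\}-1$. These are primitive recursive
by Lemmas~\ref{lem:forward} and~\ref{lem:backward}.

(3) By Lemma~\ref{lem:forward}, a call $(f,n)$ that has performed more than $b(n)$
calls does not terminate. So $t\models n$ is decidable, and by
Proposition~\ref{prop:demand} so is $\dop(t)\geq n$. Quantifying over all $n$, or
over all $n$ and all ground terms, gives $\Pi^0_1$ properties.
\end{proof}

\section{Completeness}\label{sec:complete}

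It remains to construct specifications that attain these bounds. We call
$F:\nat\to\nat$ \emph{realizable} if $F=\delta_{f,1}$ for a unary symbol $f$ of a
blind basic specification with $D=\{0\}$ in which all calls terminate. Such an $F$
is monotone and primitive recursive, and $F(0)=0$. We use the following three
functions, each of which maps $0$ to $0$:
\[ \inc(n)=n+1,\qquad \dec(n)=n-1,\qquad \sg(n)=1 \qquad\mbox{for } n\geq1 . \]

\begin{lemma}\label{lem:closure}\mbox{}
\begin{enumerate}
\item The zero function, the identity, $\inc$, $\dec$ and $\sg$ are realizable,
and so are compositions and maxima of realizable functions.
\item Let $G$ and finitely many $U_i,V_i$ be realizable, with $V_i(n)<n$ for
$n\geq1$. Then the function $F$ determined by $F(0)=0$ and
$F(n)=\max\bigl(G(n),\max_i U_i(F(V_i(n)))\bigr)$ is realizable.
\item For $a\geq1$ the functions $n\mapsto an$ and $n\mapsto\lfloor n/a\rfloor$
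are realizable.
\item A monotone function $F'$ with $F'(0)=0$ that agrees with a realizable
function on all but finitely many arguments is realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given $\fs{zeros}\to0:\fs{zeros}$, the five functions are realized by
\[ f(\sigma)\to\fs{zeros},\quad f(\sigma)\to\sigma,\quad f(x:\sigma)\to\sigma,
\quad f(\sigma)\to0:\sigma,\quad f(x:\sigma)\to\fs{zeros}, \]
respectively. If $g$ and $h$ realize $G$ and $H$, then $f(\sigma)\to g(h(\sigma))$
realizes $H\circ G$. The symbol defined by $\fs{sync}(x:\sigma,y:\tau)\to
x:\fs{sync}(\sigma,\tau)$ passes every demand unchanged to both arguments. So
$f(\sigma)\to\fs{sync}(g(\sigma),h(\sigma))$ realizes $\max(G,H)$.

(2) Let $g,h_i,h_i'$ realize $G,U_i,V_i$. As right-hand side for $f(\sigma)$ we
combine $g(\sigma)$ and all terms $h_i'(f(h_i(\sigma)))$ by $\fs{sync}$. In the
call $(f,n)$ the inner occurrences of $f$ receive the demands $V_i(n)<n$. By
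induction on $n$ the call terminates and returns $F(n)$.

(3) Apply (2) to the recurrences
\[ F(n)=\max\bigl(\inc^{a-1}(\sg(n)),\,\inc^a(F(\dec(n)))\bigr),\qquad
F(n)=\max\bigl(\sg(\dec^{a-1}(n)),\,\inc(F(\dec^a(n)))\bigr). \]

(4) Let $F'(n)=F(n)$ for $n>l$, with $F$ realizable. Then $F'$ is the maximum of
$F\circ\inc^l\circ\dec^l$ and the functions $n\mapsto
F'(a)\cdot\sg(\dec^{a-1}(n))$ for $1\leq a\leq l$.
\end{proof}

To make room for computations we need fast growing functions that can be undone.
A \emph{scale} is a strictly increasing realizable function $E$ with $E(n)\geq2n$
for which $E^\flat(n)=\max\{k\mid E(k)\leq n\}$ is realizable too. Every scale maps
$0$ to $0$, and formulas for scales refer to positive arguments. The
\emph{iterate} of $E$ is $E^*(n)=E^n(1)$.

\begin{lemma}\label{lem:scale}
The functions $2n+1$ and $an$ for $a\geq2$ are scales. Compositions and iterates
of scales are scales.
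\end{lemma}

\begin{proof}
For $E(n)=\inc(2n)$ we have $E^\flat(n)=\lfloor\dec(n)/2\rfloor$, and for
$E(n)=an$ we have $E^\flat(n)=\lfloor n/a\rfloor$. Moreover $(E\circ
E')^\flat=E'^\flat\circ E^\flat$. For the iterate, $E^n(1)\leq k$ is equivalent to
$E^{n-1}(1)\leq E^\flat(k)$, and we obtain
\begin{align*}
E^*(n)&=\max\bigl(E(\sg(n)),\,E(E^*(\dec(n)))\bigr),\\
(E^*)^\flat(n)&=\max\bigl(\sg(E^\flat(n)),\,\inc((E^*)^\flat(E^\flat(n)))\bigr).
\end{align*}
Since $E^\flat(n)\leq n/2$, Lemma~\ref{lem:closure}(2) applies to both.
\end{proof}

In particular the branches $e_0(n)=2n$, $e_{k+1}=e_k^*$ of the Ackermann function
are scales. We use three standard facts, see for instance \cite{Sch16}. A function
is primitive recursive if and only if a counter machine computes it in primitive
recursive time. Every unary primitive recursive function is $O(e_k)$ for some $k$,
and hence is bounded on positive arguments by a scale. Finally, the function
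$k\mapsto e_k(3)$ eventually exceeds every primitive recursive function.

Our counter machines are deterministic. In a non-final state a machine either
increments a counter, or branches on whether a counter is zero and decrements it
if not. Every final state carries an output from $A$. The input is placed in one
counter, and the others start at zero. For stream functions we also allow
\emph{query} states. Such a state names an argument $\alpha_l$ and branches on
$\alpha_l(c+1)$, where $c$ is the content of a fixed query counter.

\begin{lemma}\label{lem:pad}
For every primitive recursive $\Phi:(A^\omega)^m\to A^\omega$ there are $k$, $C$
and a machine that, for all $\vec\alpha$ and $n\geq1$, on input $e_k(n)$ outputs
$\Phi(\vec\alpha)(n)$ within $C\cdot e_k(n)$ steps.
\end{lemma}

\begin{proof}
As $A$ is finite, $\Phi(\vec\alpha)(n)$ can be computed from $n$ in a time bounded
by a primitive recursive function of $n$ alone, so in time $O(e_k(n))$ for some
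$k$. It remains to recover $n$ from the input. For every $k$, the number
$e_k^\flat(N)$ can be computed in time $O(N)$. This is clear for $k=0$. To compute
$e_{k+1}^\flat(N)$, we apply $e_k^\flat$ until zero is reached, and count the
positive results. Every application at least halves the argument, so the total
time is again $O(N)$.
\end{proof}

Next we code machines by numbers. We assign distinct primes to the states and the
counters, using $2$ for the query counter. We take one more prime $q$, larger than
the squares of all others. The configuration with state prime $p$, counter values
$c_j$ and $l$ remaining steps is coded by $p\cdot q^l\cdot\prod_j p_j^{c_j}$. Let
$M$ be the product of all these primes. The residue $i\in\{1,\ldots,M\}$ of a
positive number modulo $M$ determines which of them divide it. We call $i$
\begin{itemize}
\item \emph{final} if exactly one state prime divides it and this state is final;
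\item \emph{running} if exactly one state prime divides it, this state is not
final, and $q$ divides $i$;
\item \emph{stuck} otherwise.
\end{itemize}
On numbers with a running residue $i$, a step of the machine is the multiplication
by a rational number $r_i$. It exchanges the state prime, multiplies or divides by
at most one counter prime, and divides by $q$. So $r_i<1$, and the denominator of
$r_i$ divides both $i$ and $M$. For a query state there is one such ratio
$r_{i,a}$ for every answer $a\in A$. The initial configuration with input $N$ and
$CN$ remaining steps has the code
\[ B(N)=p_{\mathrm{start}}\cdot(p_{\mathrm{input}}\,q^C)^N, \]
and $B$ is a scale by Lemma~\ref{lem:scale}.

A step of the machine is not a monotone function of the code. We therefore try all
residues, rounding down when the residue is wrong, and undo the step afterwards.
Only the correct choice can restore the original number.

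\begin{lemma}\label{lem:sim}
Let $C\geq1$, and consider a machine without queries and with outputs in
$\{0,1\}$. For $N\geq1$ let $K(N)=N$ if on input $N$ it outputs $1$ within $CN$
steps, and $K(N)=N-1$ otherwise. Let $K(0)=0$. Then $K$ is realizable.
\end{lemma}

\begin{proof}
Let $H$ be the set of positive numbers from which the multiplications just
described lead to a final residue with output $1$. Call such residues
\emph{accepting}. Put $F(n)=n$ for $n\in H$, and $F(n)=\dec(n)$ otherwise.

Let $[n]_i$ be the largest positive number with residue $i$ that is at most $n$,
or $0$ if there is none. This function is realizable, since
$[n]_i=\dec^{M-i}(M\lfloor\inc^{M-i}(n)/M\rfloor)$. We claim that for $n\geq1$
\[ F(n)=\max\Bigl(\dec(n),\ \max_{i\text{ accepting}}[n]_i,\
\max_{i\text{ running}}\bigl\lfloor F(r_i[n]_i)/r_i\bigr\rfloor\Bigr). \]
The term with index $i$ is at most $[n]_i$, which is less than $n$ unless $n$ has
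residue $i$. So the right-hand side is $n-1$ or $n$. It is $n$ exactly if the
residue $i$ of $n$ is accepting, or is running and satisfies $F(r_in)=r_in$. This
means $n\in H$, which proves the claim.

Since $r_i[n]_i<n$, Lemma~\ref{lem:closure} shows that $F$ is realizable. Hence so
is $K=B^\flat\circ F\circ B$.
\end{proof}

For a set $S$ of positive numbers, let $\inc_S(n)=n+1$ if $n\in S$, and
$\inc_S(n)=n$ otherwise. This function is monotone for every $S$.

\begin{lemma}\label{lem:test}
If $S$ is primitive recursive, then $\inc_S$ is realizable.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pad} to the characteristic stream of $S$, and
Lemma~\ref{lem:sim} to the resulting machine. For $n\geq1$ the number
$e_k^\flat(K(e_k(n)))$ is $n$ if $n\in S$, and $n-1$ otherwise. So $\inc\circ
e_k^\flat\circ K\circ e_k$ agrees with $\inc_S$ for $n\geq2$, and
Lemma~\ref{lem:closure}(4) applies.
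\end{proof}

These are the unit moves. A scale $a$ divides the numbers from $a(1)$ on into
\emph{blocks} $[a(j),a(j+1))$, $j\geq1$. The next lemma moves entire blocks.

\begin{lemma}\label{lem:transport}
Let $a,b$ be scales, and let $c$ be primitive recursive with $b(j)\leq
c(j)<b(j+1)$ for $j\geq1$. Define $\tr_{a,b,c}(n)=0$ for $n<a(1)$, and
\[ \tr_{a,b,c}(a(j)+k)=\min(b(j)+k,\,c(j))\qquad\mbox{for } j\geq1
\mbox{ and } 0\leq k<a(j+1)-a(j). \]
Then $\tr_{a,b,c}$ is realizable.
\end{lemma}

\begin{proof}
The set $S$ of positive numbers different from $c(1),c(2),\ldots$ is primitive
recursive, as $c(j)\geq j$. It suffices to check that $F=\tr_{a,b,c}$ satisfies
\[ F(n)=\max\bigl(b(a^\flat(n)),\,\inc_S(F(\dec(n)))\bigr). \]
For $n<a(1)$ both sides are $0$. For $n=a(j)$ the first term is $b(j)$, and the
second is $0$ if $j=1$ and at most $c(j-1)<b(j)$ otherwise. In the rest of the
block the second term counts upwards from $b(j)$ until it stops at $c(j)$.
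\end{proof}

Now we show that inside the blocks any monotone primitive recursive movement
upwards is possible. We copy a block to the top row of a large square. A recursion
descends to the bottom row and climbs back, making one layer of unit moves in each
row.

\begin{lemma}\label{lem:block}
Let $a$ be a scale, and let $\delta$ be monotone and primitive recursive with
$\delta(n)\geq n$. Define $\delta_a(n)=0$ for $n<a(1)$, and
$\delta_a(n)=\min(\delta(n),a(j+1)-1)$ on the block $[a(j),a(j+1))$. Then
$\delta_a$ is realizable.
\end{lemma}

\begin{proof}
Put $w_j=2^{3^{a(2j)}}$. As functions of $j$, the numbers $w_j$, $2w_j$ and
$w_j^2=4^{3^{a(2j)}}$ are scales, which we denote by $w$, $2w$ and $w^2$. We have
$w_j\geq a(j+1)$ and $w_{j+1}>w_j^2+w_j$. For $0\leq k<w_j$ and $1\leq i\leq w_j$
define
\[ \varphi_j(k)=\begin{cases}\delta_a(a(j)+k)-a(j)&\mbox{if }k<a(j+1)-a(j),\\
k&\mbox{otherwise,}\end{cases}\qquad
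\psi_{j,i}(k)=\min(\varphi_j(k),\,k+i-1). \]
Then $\varphi_j$ is monotone and $k\leq\varphi_j(k)<w_j$. So $\psi_{j,1}$ is the
identity and $\psi_{j,w_j}=\varphi_j$.

We regard $iw_j+k$ as position $k$ in row $i$ of square $j$. This square is
contained in $[w_j,w_{j+1}-1)$. Let
\[ S=\{\,iw_j+(k+i-2)\mid j\geq1,\ 2\leq i\leq w_j,\ 0\leq k<w_j,\
\varphi_j(k)>k+i-2\,\}. \]
This set is primitive recursive. Each of its elements lies in the row $i$ named in
its description, because $k+i-2<\varphi_j(k)<w_j$. We claim that for $2\leq i\leq
w_j$ and $0\leq k<w_j$
\begin{equation}\label{eq:layer}
\inc_S(iw_j+\psi_{j,i-1}(k))=iw_j+\psi_{j,i}(k).
\end{equation}
If $\varphi_j(k)>k+i-2$, this holds by the definition of $S$. Otherwise
$\psi_{j,i-1}(k)=\psi_{j,i}(k)=\varphi_j(k)$, and we must show
$iw_j+\varphi_j(k)\notin S$. Membership would give a $k'$ with
$\varphi_j(k')>k'+i-2=\varphi_j(k)$. But $\varphi_j(k)\leq k+i-2$ implies $k'\leq
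k$, contradicting the monotonicity of $\varphi_j$.

Let $c(j)=w_{j+1}-1$, $V=\tr_{2w,w,c}$ and $U=\tr_{w,2w,c}$. On the rows
$2,\ldots,w_j$ of square $j$ the function $V$ subtracts $w_j$, and on the rows
$1,\ldots,w_j-1$ the function $U$ adds $w_j$. Also $V(n)<n$ for all $n\geq1$. By
Lemmas~\ref{lem:closure}, \ref{lem:test} and~\ref{lem:transport}, the function $F$
with $F(0)=0$ and
\[ F(n)=\max\bigl(n,\ \inc_S(U(F(V(n))))\bigr) \]
is realizable. Both $U$ and $\inc_S$ map every interval $[0,w_j)$ into itself, and
by induction on $n$ so does $F$.

We show $F(iw_j+k)=iw_j+\psi_{j,i}(k)$ by induction on $i$. If $n$ is in row $1$,
then $V(n)<w_j$. So the second term of the maximum is less than $w_j$, and
$F(n)=n$. For $i\geq2$ the second term is $iw_j+\psi_{j,i}(k)$ by the induction
hypothesis and \eqref{eq:layer}, and this is at least $iw_j+k$.

For the top row we obtain $F(w_j^2+k)=w_j^2+\varphi_j(k)$. With
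$c'(j)=w_j^2+w_j-1$ and $c''(j)=a(j+1)-1$ we therefore have
$\delta_a=\tr_{w^2,a,c''}\circ F\circ\tr_{a,w^2,c'}$.
\end{proof}

Two overlapping systems of blocks remove the block boundaries. A final contraction
removes the assumption $\delta(n)\geq n$.

\begin{lemma}\label{lem:all}
If $\pi:\nat\to\nat$ is unbounded and admissible, then $\pi^-$ is realizable.
\end{lemma}

\begin{proof}
Take a scale $P$ with $P(k)\geq\pi(k)$ for $k\geq1$, and put
$\delta(n)=\max(n,P(\pi^-(n)))$. This function satisfies the assumptions of
Lemma~\ref{lem:block}. Take a scale $E$ with $E(n)>\delta(n)$ for $n\geq1$, and
consider the scales $a(j)=E^*(2j)$ and $a'(j)=E^*(2j+1)$.

If $E^*(i)\leq n<E^*(i+1)$ with $i\geq2$, then
$\delta(n)\leq\delta(E^*(i+1))<E^*(i+2)$. The interval $[E^*(i),E^*(i+2))$ is a
block of $a$ or of $a'$. So $\delta(n)=\max(\delta_a(n),\delta_{a'}(n))$ for all
$n\geq E^*(2)$.

For $n>\pi(0)$ we have $\pi^-(n)\geq1$, hence $P(\pi^-(n))\geq\pi(\pi^-(n))\geq
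n$, and hence $P^\flat(\delta(n))=\pi^-(n)$. So $\pi^-$ agrees with the realizable
function $P^\flat\circ\max(\delta_a,\delta_{a'})$ on all but finitely many
arguments, and Lemma~\ref{lem:closure}(4) applies.
\end{proof}

\begin{proof}[Proof of Completeness of Theorem~\ref{thm:main}]
(1) Let $A=\{a_1,\ldots,a_p\}$, and take $k$, $C$ and the machine from
Lemma~\ref{lem:pad}. Define a stream $h(\vec\alpha)$ by induction on the position
$n\geq1$, according to the residue $i$ of $n$. If $i$ is final, then
$h(\vec\alpha)(n)$ is the output of its state. If $i$ is stuck, it is $a_1$. If
$i$ is running, it is $h(\vec\alpha)(rn)$, where $r=r_i$ for an ordinary state.
For a state querying $\alpha_l$ we take $r=r_{i,a}$, where $a=\alpha_l(c+1)$ and
$c$ is the exponent of $2$ in $n$. Then
\[ \Phi(\vec\alpha)(n)=h(\vec\alpha)(B(e_k(n))). \]
We use the following rules, for finitely many values of the index $b$ and for
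$1\leq j\leq p$:
\[ \begin{array}{rcl}
\fs{tail}(x:\sigma)&\to&\sigma\\
\fs{rep}(x)&\to&x:\fs{rep}(x)\\
\fs{every}_b(x:\sigma)&\to&x:\fs{every}_b(\fs{tail}^{b-1}(\sigma))\\
\fs{zip}_b(x:\sigma_1,\sigma_2,\ldots,\sigma_b)&\to&
  x:\fs{zip}_b(\sigma_2,\ldots,\sigma_b,\sigma_1)\\
\fs{ruler}(x:\sigma)&\to&\fs{zip}_2(\fs{rep}(x),\fs{ruler}(\sigma))\\
\fs{pick}(x:\sigma,\tau_1,\ldots,\tau_p)&\to&
  \fs{pick}'(x,\sigma,\tau_1,\ldots,\tau_p)\\
\fs{pick}'(a_j,\sigma,y_1:\tau_1,\ldots,y_p:\tau_p)&\to&
  y_j:\fs{pick}(\sigma,\tau_1,\ldots,\tau_p).
\end{array} \]
Note that the $n$-th element of $\fs{ruler}(\alpha)$ is $\alpha(c+1)$, with $c$ the
exponent of $2$ in $n$. By induction on the demand, all calls of these symbols
terminate. For a demand $n\geq1$, the symbol $\fs{every}_b$ returns $1+b(n-1)$, and
$\fs{pick}$ returns $n$ for every argument. For its $i$-th argument $\fs{zip}_b$
returns the number of positions in $\{1,\ldots,n\}$ congruent to $i$ modulo $b$.

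We add the rule $\fs{h}(\vec\sigma)\to\fs{zip}_M(t_1,\ldots,t_M)$. If $i$ is final
or stuck, then $t_i=\fs{rep}(a)$ for the appropriate $a\in A$. For a ratio $r$ of a
running residue $i$, put
\[ t_{i,r}=\fs{every}_{rM}(\fs{tail}^{ri-1}(\fs{h}(\vec\sigma))). \]
This term selects the positions $ri,\,r(i+M),\,r(i+2M),\ldots$ For an ordinary
state we take $t_i=t_{i,r_i}$. For a state querying $\alpha_l$ we take
$t_i=\fs{pick}(\fs{ruler}(\sigma_l),t_{i,r_{i,a_1}},\ldots,t_{i,r_{i,a_p}})$. The
rule is a true equation if $\fs{h}$ is read as $h$. In the call $(\fs{h},n)$ the
inner occurrences of $\fs{h}$ receive demands $r[n]_i<n$, so all these calls
terminate.

It remains to select the positions $B(e_k(n))$. The scale $B\circ e_k$ is built
from multiplications by composition and iteration. For every scale $E$ occurring in
this construction we define a symbol $\fs{at}_E$ that maps $\alpha$ to the stream
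$n\mapsto\alpha(E(n))$:
\[ \begin{array}{rclrcl}
\fs{at}_{n\mapsto bn}(\sigma)&\to&\fs{every}_b(\fs{tail}^{b-1}(\sigma))\qquad&
\fs{at}_{E^*}(\sigma)&\to&\fs{at}'_{E^*}(\fs{at}_E(\sigma))\\
\fs{at}_{E\circ E'}(\sigma)&\to&\fs{at}_{E'}(\fs{at}_E(\sigma))&
\fs{at}'_{E^*}(x:\sigma)&\to&x:\fs{at}_{E^*}(x:\sigma).
\end{array} \]
These too are true equations. All calls terminate, by induction on the construction
of $E$ and then on the demand: the call $(\fs{at}'_{E^*},n)$ passes only $n-1$ to
$\fs{at}_{E^*}$.

So the symbol defined by $f(\vec\sigma)\to\fs{at}_{B\circ
e_k}(\fs{h}(\vec\sigma))$ is data-obliviously productive. As all rules are true
equations, the elements it produces are those of $\Phi(\vec\alpha)$. If $m=0$,
there are no queries. Then $\fs{pick}$ and $\fs{pick}'$ can be dropped, and the
specification is blind.

(2) By Proposition~\ref{prop:demand} we have
$\dop(\fs{sync}(t,t'))=\min(\dop(t),\dop(t'))$, so it suffices to treat one
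admissible function $\pi$. If $\pi$ is finite and unbounded, then $\pi^-$ is
realizable by Lemma~\ref{lem:all}. If $\pi$ is eventually $\infty$, then $\pi^-$ is
eventually constant, and is realizable by Lemma~\ref{lem:closure}. In both cases
the realizing symbol has production function $\pi$, by \eqref{eq:pi}. If $\pi$ has
the finite eventual value $l$, replace this value by $\infty$ and let $g$ be a
symbol for the resulting function. Then take
$f(\sigma)\to\fs{sync}(g(\sigma),0:\cdots:0:\Omega)$ with $l$ zeros, where
$\Omega\to\Omega$.

(3) Given a machine $\mathcal M$ without input, we add an unused input counter and
let all final states output $1$. Lemma~\ref{lem:sim} with $C=1$ gives a symbol $g$
realizing a function $K$ such that, for $N\geq1$, $K(N)=N$ if $\mathcal M$ halts
within $N$ steps, and $K(N)=N-1$ otherwise. Add the rule $\fs{c}\to g(\fs{c})$.
The call $(\fs{c},N)$ passes $K(N)$ to $\fs{c}$. If $\mathcal M$ does not halt,
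then all calls terminate, and all ground terms are productive. If it halts within
$N$ steps, then the call $(\fs{c},N)$ performs itself, and $\fs{c}$ is not
productive. So both productivity problems are $\Pi^0_1$-hard.

Finally, given $\mathcal M$ and $k$, let $f$ realize $n\mapsto
e_k^\flat(K(e_k(3n)))$. Its value at $1$ is $3$ if $\mathcal M$ halts within
$e_k(3)$ steps, and $2$ otherwise. So $\dop(f(0:0:\Omega))\geq1$ if and only if
$\mathcal M$ does not halt within $e_k(3)$ steps. The constructions of
Lemmas~\ref{lem:closure}, \ref{lem:scale} and~\ref{lem:sim} yield this
specification primitive recursively from $\mathcal M$ and $k$. Since $e_k(3)$
outgrows all primitive recursive time bounds, the usual diagonal argument shows
that this bounded halting problem is not primitive recursive.
\end{proof}

\section{Using Outermost Termination}\label{sec:outermost}

A specification is \emph{non-branching} if every symbol has at most one stream
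argument. For basic non-branching specifications, the criterion of \cite{ZR09}
concludes productivity of all ground terms from outermost termination of
$R_s\cup\{x:\sigma\to\ovf\}$. Here a step is outermost if there is no redex
strictly above the contracted one, and we read outermost termination as the
absence of infinite outermost reductions of well-sorted terms.

We show that this criterion has no limit like that of Theorem~\ref{thm:main}. The
simulation of Turing machines below is a standard one. The point requiring care is
that the criterion concerns all terms, and not just the intended one.

We prove outermost termination directly, because the implication from productivity
to balanced outermost termination stated in \cite[Theorem~4]{ZR09} fails in
general. For the branching rules $\fs{d}\to0:\fs{d}$,
$\fs{e}\to\fs{g}(\fs{d},\fs{d},\fs{e})$ and $\fs{g}(x:\sigma,y:\tau,\sigma')\to
x:\sigma'$ all ground terms are productive. Yet $\fs{e}$ rewrites by outermost
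steps to $\fs{g}(\ovf,\ovf,\fs{e})$, and repeating this leaves no redex waiting
forever.

\begin{proposition}\label{prop:computable}
Let $A$ be finite. Every computable stream $\alpha\in A^\omega$ is defined by a
constant of a basic non-branching specification with finite $D\supseteq A$, for
which all ground terms are productive and $R_s\cup\{x:\sigma\to\ovf\}$ is
outermost terminating.
\end{proposition}

\begin{proof}
Take a Turing machine that runs forever on an initially blank one-way infinite
tape. Some non-initial states are labelled by letters of $A$, in such a way that
the labels visited spell $\alpha$. We write the configuration after $n$ steps as a
word $w_n$ of length $n+2$, in which the scanned symbol is paired with the state.
The last letter of $w_n$ is an unscanned blank $\square$. Let $w_0=\iota\square$
and $\gamma=\#w_0\#w_1\#\cdots$, and let $D$ be the disjoint union of $A$, $\{\#\}$
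and the alphabet of configurations.

For $a,b,c\in D$ we define a word $\theta(a,b,c)$. It is $\square\#$ if $b=\#$. If
$b\neq\#$ and $abc$ occurs in $\gamma$, it is the letter into which $b$ changes in
one step when its neighbours are $a$ and $c$. In all other cases it is $b$.
Applying $\theta$ to the consecutive windows of length three of $\gamma$ gives
$w_1\#w_2\#\cdots$. Further, let $\eta(b)$ be $b$ if $b\in A$, the label if $b$
contains a labelled state, and the empty word otherwise. Writing $w\cdot t$ for
the term $t$ preceded by the letters of $w$, we take the following rules, for all
$a,b,c\in D$:
\[ \begin{array}{rclrcl}
\fs{main}&\to&\fs{out}(\fs{run})&
\fs{run}&\to&\square:\#:\fs{step}(\#,\iota,\fs{run})\\
\fs{out}(x:\sigma)&\to&\fs{out}'(x,\sigma)&
\fs{step}(x,y,z:\sigma)&\to&\fs{step}'(x,y,z,\sigma)\\
\fs{out}'(b,\sigma)&\to&\eta(b)\cdot\fs{out}(\sigma)\qquad&
\fs{step}'(a,b,c,\sigma)&\to&\theta(a,b,c)\cdot\fs{step}(b,c,\sigma).
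\end{array} \]
Let $\gamma'$ be $\gamma$ without its first two letters. If $\fs{run}$ produces the
first $n$ letters of $\gamma'$, then it also produces the first $n+2$. So
$\fs{run}$ defines $\gamma'$, and $\fs{main}$ defines $\alpha$.

By induction on terms, every ground stream term produces an infinite stream that
has a suffix in common with $\gamma$ or a suffix in $A^\omega$. Indeed, `$:$',
$\fs{step}$ and $\fs{step}'$ preserve each of the two properties. A stream with
either property has infinitely many letters with non-empty $\eta$, so $\fs{out}$
and $\fs{out}'$ map it into $A^\omega$.

Now add the rule $x:\sigma\to\ovf$. The stream positions of a term form a single
branch, so there is at most one outermost step. First suppose that this branch ends
in $\ovf$ or in a variable. Then the rules for $\fs{main}$ and $\fs{run}$ are never
used. Give the end of the branch weight $0$. If the stream argument has weight $n$,
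give weight $n+1$ to `$:$', weight $4n$ to $\fs{step}$ and $\fs{out}$, and weight
$4n+3$ to $\fs{step}'$ and $\fs{out}'$. Every step decreases the weight, so the
term is terminating.

Next consider a ground term without $\ovf$. If its root is not `$:$', then the
topmost `$:$', if there is one, is the argument of a redex of $R_s$. So until `$:$'
appears at the root, the outermost reduction is the unique outermost reduction of
$R_s$. In an orthogonal TRS, a term that rewrites to a term with the constructor
`$:$' at the root also does so by outermost steps \cite[Lemma~11]{ZR09}. By
productivity `$:$' therefore appears at the root, and the next step yields $\ovf$.

For the remaining terms we use induction on the number of occurrences of data
variables, which no step increases. The outermost reduction runs in parallel with
the finite one of a ground instance, unless the latter contracts an occurrence of
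$\fs{step}'$ or $\fs{out}'$ that has a variable as a data argument in the former.
Then neither this occurrence nor any symbol above it will ever be the root of a
redex. The reduction continues as an outermost reduction of its stream argument,
which has fewer occurrences of data variables.
\end{proof}

Taking a computable stream that is not primitive recursive, and applying
Theorem~\ref{thm:main}(1), we obtain the separation announced in the introduction.

\begin{corollary}
There is a stream over $\{0,1\}$ that has a specification with finite $D$
satisfying the outermost termination criterion, but is not defined by any
data-obliviously productive constant of any stream specification with finite $D$.
\end{corollary}

This concerns the criterion itself. We do not claim that a particular tool finds
the termination proof.

\section{Conclusions}

For first-order stream specifications over finite data, productivity by counting
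has exactly the strength of primitive recursion, whereas productivity by outermost
termination reaches all computable streams. No transformation that keeps the data
finite and preserves the stream can therefore reduce the second method to the
first.

Nesting also changes the algorithmic picture. The periodically increasing
production functions of flat specifications grow into all admissible functions, and
the decision procedure of \cite{EGH08} has no extension to all nested
specifications. What remains decidable is the data-oblivious production of any given
number of elements. So a failure of data-oblivious productivity can always be
confirmed in finite time.

The hardness proofs branch only through $\fs{sync}$, which serves to take maxima of
demands. With two data elements the opponent can take over this task: for terms
$t,t'$ in the variable $\sigma$, the term $\fs{sync}(t,t')$ can be replaced by
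$g(0,\sigma)$ with $g(0,\sigma)\to t$ and $g(1,\sigma)\to t'$. Hence data-oblivious
productivity is $\Pi^0_1$-complete for basic non-branching specifications over
$\{0,1\}$ as well. We leave open whether productivity is decidable for
specifications that are both blind and non-branching.

\end{document}
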